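\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Flat}{\operatorname{Flat}}

\begin{document}

\title[Sub-flattenings of every order]{Rank conditions at every order of dimensional reduction for the general Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a split of parsimony score $r$ under the $k$-state general Markov model, the flattening has generic rank $k^r$ and Sumner's sub-flattening has generic rank $r(k-1)+1$. These matrices are the two ends of a family indexed by orders $(p,q)$, whose size at each fixed order is polynomial in the number of taxa. We prove that the rank at order $(p,q)$ is at least $\sum_{j\le\min(p,q)}\binom rj(k-1)^j$, on every tree and for all positive invertible parameters. This bound is sharp, and we give an upper bound of the same order in $r$. We also determine exactly which nonsingular models satisfy Sumner's formula, find the generic rank at order $(1,q)$ for all $q\ge3$, and show that $(1,1)$ is the only fixed order at which the parsimony score determines the rank.
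\end{abstract}
\maketitle

\section{Introduction}

A Markov process on an evolutionary tree imposes algebraic constraints on the probabilities of site patterns. Among the most useful are the rank conditions on ``flattenings'', the matrices obtained by arranging these probabilities according to a split of the taxa \cite{AR,Eriksson}. They underlie methods for inferring quartets and scoring splits \cite{AKR,CK}, and continue to yield identifiability results, recently for networks \cite{CFGHS}. The rank of a flattening is well understood \cite{CF,SFB}, but the size of the matrix is exponential in the number of taxa.

Sumner \cite{Sumner} observed that, after a change of basis, a block of only quadratic size transforms independently of the rest. His main theorem expresses the rank of this ``sub-flattening'' in terms of the parsimony score of the split. In simulations, split scores computed from sub-flattenings perform comparably to those computed from flattenings \cite{SHCS}.

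The sub-flattening uses the taxa on each side of the split one at a time, and the flattening uses them all at once. In this paper we use $p$ at a time on one side and $q$ at a time on the other, and prove a rank theorem for all $p$ and $q$. Its lower bound specializes to Sumner's formula at one end and to the formula for flattenings at the other. It holds at every positive invertible choice of parameters, so it applies equally to submodels, such as Jukes--Cantor, about which a generic statement says nothing. The proof removes the vertices of the tree one by one, recording their effect in positive definite matrices attached to the vertices that remain.

In \S\ref{sec:background} we recall the model and the known rank conditions. In \S\ref{sec:main} we define the intermediate matrices and state our results, and in \S\ref{sec:discuss} we discuss what they give and what they leave open. The proofs of the theorems are in the appendices.

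\section{Background}\label{sec:background}

Let $\T$ be a tree with vertex set $V$ and $L\ge2$ leaves. It is \emph{binary} if all degrees are $1$ or $3$, and an edge is \emph{internal} if neither end is a leaf. Fix a state space $\kappa=\{1,\dots,k\}$ with $k\ge2$. A root, a distribution $\pi$ at the root, and a Markov matrix $M_e$ with unit column sums on each edge determine random states $(X_v)_{v\in V}$. We write $X_C=(X_v)_{v\in C}$, and $P$ for the distribution at the leaves.

\begin{mydef}
The model is \emph{nonsingular} if $\pi$ has no zero entry and every $M_e$ is invertible. It is \emph{regular} if, in addition, no $M_e$ has a zero entry. A property is \emph{generic} if it holds for all regular parameters outside a proper algebraic subset.
\end{mydef}

Irreducible continuous-time chains run for positive times, from a positive root distribution, give regular models. In a nonsingular model Bayes' rule moves the root to any other vertex. This change of parameters is birational, preserves invertibility, and transposes the zero pattern on each reversed edge. We may therefore place the root wherever convenient.

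Let $A|B$ be a split of the leaves into nonempty sets of sizes $m$ and $n$. Throughout, $r$ is the largest number of vertex-disjoint paths from $A$ to $B$. By Menger's theorem it is also the least size of a \emph{separator}, that is, a set of vertices meeting every such path. If $\T$ is binary then $r$ is the parsimony score of the split (see \cite{SFB}), and $r=1$ exactly when $A|B$ comes from an edge.

The flattening $\Flat_{A|B}(P)$ is the $k^m\times k^n$ matrix of joint probabilities of $X_A$ and $X_B$. Its rank is $k^r$. The generic statement follows from work of Casanellas and Fern\'andez-S\'anchez \cite{CF}, and Snyman, Fox and Bryant \cite{SFB} proved it for every regular model.

Now let $S$ be an invertible $k\times k$ matrix whose last row consists of ones, and put
\[
\Flat'_{A|B}(P)=S^{\otimes m}\,\Flat_{A|B}(P)\,(S^{\otimes n})^T .
\]
Sumner's sub-flattening keeps the rows and columns whose index strings have at most one entry different from $k$. Theorem~2 of \cite{Sumner} states that on a binary tree its rank is at most $r(k-1)+1$, with equality in the generic case.

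Two points about that theorem need care. First, ``generic'' is defined there to mean what we call nonsingular, and this is not quite enough (see Theorem~\ref{thm:one}). Second, the proof identifies $r$ with the smaller of the numbers of maximal clades contained in $A$ and in $B$. For the tree
\[
((((b_1,a_1),a_2),a_3),(((a_4,b_2),b_3),b_4)),\qquad a_i\in A,\ b_i\in B,
\]
both numbers are $4$, while $r=3$. Our proofs do not use that theorem.

\section{Dimensional reduction at every order}\label{sec:main}

\begin{mydef}
For $p,q\ge1$, the \emph{sub-flattening of order $(p,q)$} is the submatrix of $\Flat'_{A|B}(P)$ on the rows having at most $p$ indices different from $k$ and the columns having at most $q$ indices different from $k$. We denote its rank by $R_{p,q}$.
\end{mydef}

We claim no novelty for this definition, which we recall being suggested by Stevenson in connection with the work in \cite{SHCS}. We know of no earlier rank theorem for the intermediate orders.

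The matrix has size $N_p(m)\times N_q(n)$, where
\[
N_p(m):=\sum_{j=0}^{p}\binom mj(k-1)^j ,
\]
so it has $O(L^{p+q})$ entries. To describe it without coordinates, let $F^p_A$ be the span of the functions on $\kappa^A$ that depend on at most $p$ coordinates. The products $\prod_{a\in A}S_{i_ax_a}$ with at most $p$ indices $i_a\neq k$ form a basis of this space. The sub-flattening is therefore a matrix of the pairing
\[
F^p_A\times F^q_B\to\R,\qquad (f,g)\mapsto\E[f(X_A)g(X_B)],
\]
and its rank does not depend on $S$.

A Markov matrix $M$ applied at a leaf acts on functions of that leaf by $M^T$, which fixes the constants. It therefore preserves $F^p_A$ and $F^q_B$. Thus the transformation rule of \cite{Sumner} persists at every order, and invertible matrices applied at the leaves do not change $R_{p,q}$.

Let $D_1=k-1$ and $D_r=(k-1)+(2r-3)k(k-1)$ for $r\ge2$. This is the number of parameters of the model on a binary tree with $r$ leaves. Our main result is:

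\begin{thm}\label{thm:main}
For every regular model on any tree, every split, and all $p,q\ge1$, we have, with $s=\min(p,q)$,
\[
\sum_{j=0}^{s}\binom rj(k-1)^j\ \le\ R_{p,q}\ \le\ \min\left\{k^r,\binom{D_r+s}{s}\right\}.
\]
Moreover, if $A'\subseteq A$ and $B'\subseteq B$ are the ends of any family of vertex-disjoint paths from $A$ to $B$, then the square submatrix corresponding to $F^s_{A'}\times F^s_{B'}$ is invertible.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For fixed $k$ and $s$, the rank thus has order $r^s$, uniformly over trees and regular parameters. The lower bound $N_s(r)$ is $r(k-1)+1$ when $s=1$ and $k^r$ when $s\ge r$. Since it is strictly increasing in $r$, we obtain:

\begin{cor}\label{cor:gap}
In a regular model, $R_{p,q}=k^r$ if $r\le s$, and $R_{p,q}>k^s$ if $r>s$. In particular, on a binary tree, $R_{2,2}=k$ if $A|B$ comes from an edge and $R_{2,2}\ge k^2$ otherwise.
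\end{cor}

Positivity cannot be dropped from Theorem~\ref{thm:main}. On a quartet, order $(2,2)$ gives the whole flattening, whose rank at a false split falls if the internal edge has a zero entry \cite{SFB}. At order $(1,1)$ less is needed, and we can say exactly how much. Call a Markov matrix $M$ \emph{decomposable} if the bipartite graph joining row $i$ to column $j$ whenever $M_{ij}>0$ is disconnected.

\begin{thm}\label{thm:one}
Consider a nonsingular model. If no internal edge has a decomposable matrix, then $R_{1,1}=r(k-1)+1$ for every split. If $\T$ is binary, the converse holds too.
\end{thm}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

At higher orders the rank reflects more of the tree than $r$. Suppose that $\T$ is binary and $|B|\ge2$. Let $\T_B$ be the subtree spanned by $B$, with its vertices of degree two suppressed, and let $t_e$ be the number of vertices suppressed on the edge $e$ of $\T_B$. One maximal clade contained in $A$ hangs from each suppressed vertex, so $\sum_et_e$ is the number of these clades.

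\begin{thm}\label{thm:row}
In this setting, form the forest of edges of $\T_B$ with $t_e\ge k$, and let $c$ be the number of its components that contain an edge with $t_e>k$. For every $q\ge3$, generically,
\[
R_{1,q}=1+(k-1)\Big(c+\sum_{e}\min(t_e,k)\Big).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:row}.
\end{proof}

For example, take $k=4$ and $|B|=2$, so that $\T_B$ is a single edge. For $t_e=2,3,4,5$ the ranks are $7,10,13,16$, although $r=2$ in each case. The theorem also identifies the splits for which the lower bound of Theorem~\ref{thm:main} is an exact formula.

\begin{cor}\label{cor:exact}
Let $\T$ be binary and $|B|\ge2$. Then $R_{p,q}=N_p(r)$ for all $p\le q$ and all regular models if and only if $A$ consists of exactly $r$ maximal clades.
\end{cor}
\begin{proof}
The suppressed vertices form a separator $C$, so $\sum_et_e\ge r$. Conditional expectation given $X_C$ maps $F^p_A$ into $F^p_C$ without changing the pairing with functions of $X_B$. If $\sum_et_e=r$, this gives $R_{p,q}\le N_p(r)$, and Theorem~\ref{thm:main} gives equality.

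Suppose that $\sum_et_e>r$. Take $r$ disjoint paths from $A$ to $B$, and let $t'_e$ of them start in clades attached to $e$. Each of these uses a suppressed vertex of $e$ and an end of $e$, so $t'_e\le\min(t_e,2)\le\min(t_e,k)$. Some edge has $t_e>t'_e$, and then either $\min(t_e,k)>t'_e$ or $c\ge1$. By Theorem~\ref{thm:row}, $R_{1,3}>N_1(r)$ generically.
\end{proof}

Finally, the two bounds of Theorem~\ref{thm:main} cannot be replaced by a formula in $r$.

\begin{thm}\label{thm:sharp}
Fix $k$, and consider regular models on binary trees.
\begin{enumerate}
\item[(a)] The lower bound of Theorem~\ref{thm:main} is attained for all $r,p,q$.
\item[(b)] For fixed $p$ and $q\ge3p$, the largest value of $R_{p,q}$ at parsimony score $r$ is $(1-o(1))\binom{D_r+p}{p}$ as $r\to\infty$. For $p=1$ it is exactly $D_r+1$.
\item[(c)] If $(p,q)\ne(1,1)$ and $r=\min(p,q)+1$, then $R_{p,q}$ can equal $k^r$, which exceeds the lower bound. Hence $(1,1)$ is the only order at which the rank is a function of $r$.
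\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Discussion}\label{sec:discuss}

For DNA, a true split has rank $4$ at every order. A false split can have rank as low as $7$ at order $(1,1)$. At order $(2,2)$ its rank is at least $16$, which is the guarantee given by the whole flattening, from a matrix with $O(L^4)$ entries.

The lower bound also limits how well a mixture can imitate a tree. Suppose that a mixture of $\ell$ models, each on a tree containing the edge $A|B$, agrees with a regular $P$ on every set of at most $2s$ taxa. The sub-flattenings of order $(s,s)$ then coincide. Each class contributes rank at most $k$, so $\ell\ge N_s(r)/k$.

We have not found the exact generic rank on an arbitrary tree at order $(1,2)$, or when $p,q\ge2$. By Theorem~\ref{thm:sharp}, such a formula must involve more than parsimony. Our results also concern exact distributions only. Whether the larger gap in rank compensates for the sampling error in a larger matrix is a question for further work.

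\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For whole flattenings, Snyman, Fox and Bryant \cite{SFB} restrict to the ends of disjoint paths and remove an outermost path by conditioning. We borrow this reduction and the idea of working inwards. Their induction uses the fact that the space of all functions is a tensor product over the leaves, which fails for $F^s_A$. We therefore prove a stronger statement, with matrix weights, that survives the removal of a vertex.

A \emph{graded space} will mean a finite-dimensional real inner product space with an orthogonal decomposition $U=\bigoplus_{j\ge0}U^j$, where $U^j$ has degree $j$. Degrees add in tensor products. We give $\R^\kappa$ the standard inner product, with the constants in degree $0$ and their orthogonal complement in degree $1$. Then $F^s_A$ is the part of $(\R^\kappa)^{\otimes A}$ of degree at most $s$.

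\begin{mydef}
A \emph{weighted linkage} on a tree with vertex set $V$ consists of:
\begin{enumerate}
\item[(i)] $r\ge0$ vertex-disjoint paths, the $i$th running from a vertex $a_i$ to a vertex $b_i$, where $a_i=b_i$ is allowed;
\item[(ii)] for each edge $uv$, an invertible $k\times k$ matrix with positive entries $w_{uv}(x_u,x_v)$;
\item[(iii)] for each vertex $v$, a graded space $U_v$ and symmetric positive definite operators $G_v(x)$ on $U_v$, one for each $x\in\kappa$. These need not respect the grading.
\end{enumerate}
Let $\cF^s$ be the part of $(\R^\kappa)^{\otimes r}\otimes\bigotimes_vU_v$ of degree at most $s$. Regarding its elements as maps $\kappa^r\to\bigotimes_vU_v$, define
\[
\beta(f,g)=\sum_{x\in\kappa^V}\prod_{uv}w_{uv}(x_u,x_v)\,
\Big\langle f(x_{a_1},\dots,x_{a_r}),\Big(\bigotimes_vG_v(x_v)\Big)g(x_{b_1},\dots,x_{b_r})\Big\rangle .
\]
\end{mydef}

\begin{lem}\label{lem:link}
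For every weighted linkage and every $s$, the form $\beta$ is nondegenerate on $\cF^s\times\cF^s$.
\end{lem}
\begin{proof}
We use induction on $|V|$. For a single vertex, $\beta$ is given by $\sum_xG_v(x)$ if $r=0$ and by $\bigoplus_xG_v(x)$ if $r=1$. It is positive definite, and so nondegenerate on every subspace.

Otherwise let $v$ be a leaf with neighbour $u$, and write $w(y,x)$ for the edge weight at $x_u=y$, $x_v=x$. We pass to a weighted linkage on the tree without $v$.

\emph{Case 1: $v$ lies on no path.} Replace $U_u$ by $U_u\otimes U_v$, and $G_u(y)$ by
\[
G_u(y)\otimes\sum_xw(y,x)G_v(x).
\]
This operator is positive definite. Neither $\cF^s$ nor $\beta$ has changed, so induction applies.

\emph{Case 2: $v=a_i=b_i$.} Discard the $i$th path. Replace $U_u$ by $U_u\otimes(\R^\kappa\otimes U_v)$, where $\R^\kappa$ is the factor that belonged to this path, and replace $G_u(y)$ by
\[
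G_u(y)\otimes\bigoplus_xw(y,x)G_v(x).
\]
This is positive definite because every $w(y,x)>0$. Again $\cF^s$ and $\beta$ are unchanged.

\emph{Case 3: $v$ is an end of a path that also contains $u$.} Reversing all the paths transposes $\beta$, so we may assume that $v=b_1$. Then $v$ is none of the $a_i$.

For $x\in\kappa$, define an operator $\Theta(x)$ on $U_v$ by the Gram--Schmidt process. It subtracts from $\eta\in U_v^j$ its projection onto $U_v^{<j}=\bigoplus_{i<j}U^i_v$, taken orthogonally for the inner product $\langle\cdot,G_v(x)\,\cdot\rangle$. This operator is unipotent. For $\eta'\in U_v^j$ we have
\begin{equation}\label{eq:gs}
\langle\eta',G_v(x)\Theta(x)\eta\rangle=
\begin{cases}
0,&\eta\in U_v^{j'},\ j'>j,\\
\langle\eta',\Gamma_j(x)\eta\rangle,&\eta\in U_v^j,
\end{cases}
\end{equation}
where the second line defines an operator $\Gamma_j(x)$ on $U_v^j$. It is symmetric and positive definite, because in that case the left side equals $\langle\Theta(x)\eta',G_v(x)\Theta(x)\eta\rangle$.

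Let $\Theta=\bigoplus_x\Theta(x)$ act on $\R^\kappa\otimes U_v$, using the factor $\R^\kappa$ of the first path, and as the identity on all other factors. The operator $\Theta-I$ maps $\R^\kappa\otimes U_v^j$ into $\R^\kappa\otimes U_v^{<j}$, where all degrees are at most $j$. So $\Theta$ does not raise degree and, being invertible, maps $\cF^s$ onto itself.

Suppose that a nonzero $g\in\cF^s$ has $\beta(f,g)=0$ for all $f\in\cF^s$. Decompose $\cF^s=\bigoplus_j\cF^s_j$ according to the degree $j$ in the factor $U_v$. Write $g=\Theta\sum_jh_j$ with $h_j\in\cF^s_j$, and fix the least $j$ with $h_j\ne0$. By \eqref{eq:gs}, every $f\in\cF^s_j$ satisfies
\begin{equation}\label{eq:graded}
\sum_{x\in\kappa^V}\Big(\prod_{\text{edges}}w\Big)
\Big\langle f(x_{a_1},\dots,x_{a_r}),\Big(\Gamma_j(x_v)\otimes\bigotimes_{z\ne v}G_z(x_z)\Big)h_j(x_v,x_{b_2},\dots,x_{b_r})\Big\rangle=0 .
\end{equation}

Put $\overline\Gamma(y)=\sum_xw(y,x)\Gamma_j(x)$, which is positive definite. For a map $\psi:\kappa\to U^j_v$, set
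\[
(\Phi\psi)(y)=\overline\Gamma(y)^{-1}\sum_xw(y,x)\Gamma_j(x)\psi(x).
\]
The operator $\Phi$ is invertible, since it is the product of $w\otimes I$ and two invertible block diagonal operators. It also fixes the constant maps. These form the part of $\R^\kappa\otimes U_v^j$ of degree $j$, and the only other degree present is $j+1$. Hence $\Phi$ does not raise degree. Extending it by the identity on the other factors, we obtain $0\ne\Phi h_j\in\cF^s_j$.

Now delete $v$ and let the first path end at $u$. Replace $U_u$ by $U_u\otimes U_v^j$, keeping $U_v^j$ in degree $j$, and replace $G_u(y)$ by $G_u(y)\otimes\overline\Gamma(y)$. This is a weighted linkage whose space of degree at most $s$ is $\cF^s_j$. Call its form $\beta'$. In \eqref{eq:graded} the value of $f$ does not depend on $x_v$. Summing over $x_v$ therefore gives $\beta'(f,\Phi h_j)=0$ for all $f\in\cF^s_j$, contrary to the induction hypothesis.
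\end{proof}

Given a regular model and disjoint paths with ends $A'$ and $B'$, take the Markov matrices as edge weights and $U_v=\R$ in degree $0$. Put $G_v(x)=\pi_x$ at the root and $G_v(x)=1$ elsewhere. Then $\beta$ is the pairing on $F^s_{A'}\times F^s_{B'}$, so Lemma~\ref{lem:link} proves the last assertion of Theorem~\ref{thm:main}. Taking $r$ paths gives the lower bound.

We turn to the upper bound. For any separator $C$, the variables $X_A$ and $X_B$ are conditionally independent given $X_C$. Hence
\begin{equation}\label{eq:sep}
\E[fg]=\E\big[\E[f\mid X_C]\,\E[g\mid X_C]\big],
\qquad R_{p,q}\le\dim\E[F^p_A\mid X_C].
\end{equation}
A separator of size $r$ gives $R_{p,q}\le k^r$, which settles the case $r=1$.

For any tree $\mathcal S$ with at least one edge, let $\cE(\mathcal S)$ be the span of the functions of $(x_u,x_v)$, over all edges $uv$ of $\mathcal S$. Writing $\cL_v$ for the functions of $x_v$ of degree one, we have
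\begin{equation}\label{eq:edge}
\cE(\mathcal S)=\R\oplus\bigoplus_v\cL_v\oplus\bigoplus_{uv}(\cL_u\otimes\cL_v).
\end{equation}
If $\mathcal S$ has $\ell$ edges, this space has dimension $k+\ell k(k-1)$.

Let $r\ge2$ and, by symmetry, $p=s$. Take a separator of size $r$, and add the vertices having degree at least three in the subtree it spans. The result is a separator $C$ with $|C|\le2r-2$. Suppressing the remaining vertices of that subtree gives a tree $\mathcal S$ on $C$, with $\dim\cE(\mathcal S)\le D_r+1$.

Each component of $\T-C$ is adjacent either to one vertex of $C$ or to the two ends of an edge of $\mathcal S$. The components are independent given $X_C$. Consider a product of at most $s$ functions of single leaves of $A$, and group its factors by component. This shows that its conditional expectation is a product of at most $s$ elements of $\cE(\mathcal S)$; a factor at a leaf in $C$ is already such an element. Since $1\in\cE(\mathcal S)$, these products span a space of dimension at most $\binom{D_r+s}{s}$. Now \eqref{eq:sep} completes the proof. \qed

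\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

At order $(1,1)$ only covariances are involved. The formula is then a block analogue of trek separation \cite{STD}, and the elimination below is related to zero forcing along linkages \cite{Ferrero}.

The case of a single edge is clear. Otherwise root $\T$ at a vertex that is not a leaf, and suppose that no internal edge has a decomposable matrix. Replacing the matrices on the other edges by positive invertible ones does not change $R_{1,1}$. So we may assume that no matrix is decomposable.

Let $\xi_v=(S_{iX_v}-\E S_{iX_v})_{i<k}$, and let $\Sigma$ be the covariance matrix of $(\xi_v)_{v\in V}$, in blocks indexed by $V$. Splitting off the constants gives $R_{1,1}=1+\operatorname{rank}\Sigma_{AB}$.

If $v$ has parent $u$, then $\E[\xi_v\mid X_u]=\Lambda_{vu}\xi_u$. Here $\Lambda_{vu}$ is the upper left $(k-1)\times(k-1)$ block of $SM_{uv}S^{-1}$, which is invertible. Set all other blocks of $\Lambda$ to zero. By the Markov property, $(I-\Lambda)\xi$ has a block diagonal covariance matrix $\Omega$. The block at the root is positive definite. Any other block $\Omega_v$ is singular exactly when
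\begin{equation}\label{eq:dec}
\phi(X_v)=\psi(X_u)\ \text{ almost surely, for some $\psi$ and some nonconstant $\phi$},
\end{equation}
and this says that $M_{uv}$ is decomposable. Thus
\[
K:=\Sigma^{-1}=(I-\Lambda)^T\Omega^{-1}(I-\Lambda)
\]
is positive definite, has zero blocks at distinct nonadjacent vertices, and has an invertible block $K_{vu}=-\Omega_v^{-1}\Lambda_{vu}$ on each edge.

For the upper bound, let $C$ be a separator of size $r$, and let $Z$ be the union of the components of $\T-C$ that meet $A$. Suppose that $z$ is supported on $B$ and that $y=\Sigma z$ vanishes on $C$. Then $K_{ZZ}y_Z=z_Z=0$, so $y$ vanishes on $Z\cup C\supseteq A$. Hence $\ker\Sigma_{CB}\subseteq\ker\Sigma_{AB}$, and $\operatorname{rank}\Sigma_{AB}\le r(k-1)$. For the lower bound we use:

\begin{lem}\label{lem:force}
Let $K$ be a symmetric block matrix on a tree with the three properties above. Let $A'$ and $B'$ be the sets of first and last vertices of a family of disjoint paths, with one-vertex paths allowed. If $y_v=0$ for $v\in A'$ and $(Ky)_v=0$ for $v\notin B'$, then $y=0$.
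\end{lem}
\begin{proof}
This is clear for one vertex. Otherwise we delete a leaf $v$, with neighbour $u$, and use induction.

If $v$ lies on no path, then $y_v=-K_{vv}^{-1}K_{vu}y_u$. Substituting this replaces $K$ by a Schur complement, which is positive definite and has only its $uu$ block altered.

If $v\in A'$, then $y_v=0$, so deleting $v$ does not affect the other equations. When $v\in B'$ too, we discard its path. When $v\notin B'$, the equation at $v$ gives $y_u=0$, and we start the path at $u$.

If $v\in B'\setminus A'$, we end the path at $u$ and set aside the equation at $u$, which is the only one involving $y_v$. By induction $y$ vanishes away from $v$. The equation at $u$ then gives $y_v=0$.
\end{proof}

Take $r$ disjoint paths from $A$ to $B$. If $z$ is supported on $B'$ and $y=\Sigma z$ vanishes on $A'$, Lemma~\ref{lem:force} gives $y=0$, and so $z=0$. Thus $\Sigma_{A'B'}$ is invertible, and $\operatorname{rank}\Sigma_{AB}=r(k-1)$.

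For the converse, let $\T$ be binary, and let the internal edge $uv$ have a decomposable matrix. Two further subtrees hang from each of $u$ and $v$. At each of these vertices, put the leaves of one subtree in $A$ and those of the other in $B$. Then $r=2$, and $C=\{u,v\}$ is a separator. The space $\E[F^1_A\mid X_C]$ is spanned by functions of $X_u$ and functions of $X_v$. By \eqref{eq:dec}, these two $k$-dimensional spaces of random variables intersect in dimension at least two. So \eqref{eq:sep} gives $R_{1,1}\le2k-2<2(k-1)+1$. \qed

\section{Proof of Theorem~\ref{thm:row}}\label{app:row}

Root $\T$ at a leaf in $B$. The states $Y$ at the vertices of $\T_B$ follow a regular model on $\T_B$. We first show that triples of leaves detect every element of $\cE(\T_B)$. This is an infinitesimal form of Chang's identifiability theorem \cite{Chang}.

\begin{lem}\label{lem:triple}
If $h\in\cE(\T_B)$ and $\E[hg]=0$ for all $g\in F^3_B$, then $h=0$.
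\end{lem}
\begin{proof}
It suffices to show that $\E[h\mid X_u,X_v]=0$ for every edge $uv$ of $\T_B$. Indeed this gives $\E[h^2]=0$, and $Y$ has full support. For $|B|=2$ it is the hypothesis.

Otherwise let $v$ be an internal vertex, and let $b_1,b_2,b_3$ be leaves in its three branches. Write $h=h_1+h_2+h_3$, where $h_i$ depends only on $v$ and the $i$th branch. Let $\mu_i^x$ be the distribution of $X_{b_i}$ given $X_v=x$. As $x$ varies these vectors form a basis of $\R^\kappa$, so we may write
\[
\big(\E[h_i\mathbf 1_{X_{b_i}=y}\mid X_v=x]\big)_{y\in\kappa}=\sum_{x'}c_i(x,x')\mu_i^{x'}=:\nu_i^x .
\]
The branches are independent given $X_v$, so the hypothesis gives
\[
\sum_x\Pr(X_v=x)\big(\nu_1^x\otimes\mu_2^x\otimes\mu_3^x+\mu_1^x\otimes\nu_2^x\otimes\mu_3^x+\mu_1^x\otimes\mu_2^x\otimes\nu_3^x\big)=0 .
\]
Comparing coefficients in the product basis, we find $c_i(x,x')=0$ for $x'\ne x$, and $\sum_ic_i(x,x)=0$. Hence the term for each $x$ vanishes separately. In particular, $\E[h\mid X_v,X_b]=0$ for every internal vertex $v$ and every leaf $b$. This covers the edges at the leaves.

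Let $uv$ be an internal edge and $b$ a leaf on the side of $v$. Reweight the law of $Y$ by $e^{\varepsilon h}$ and normalize. The result still factorizes over the edges, so its matrices of pairwise joint probabilities satisfy $J_{ub}=J_{uv}J_{vv}^{-1}J_{vb}$. Since $\E h=0$, the probability of an event $Z$ has derivative $\E[h\mathbf 1_Z]$ at $\varepsilon=0$. By the previous paragraph, $J_{ub}$, $J_{vv}$ and $J_{vb}$ have derivative zero. As $J_{vb}$ is invertible, $J_{uv}$ has derivative zero too, as required.
\end{proof}

The next lemma rests on the fact that $k+1$ conjugates of the diagonal matrices can span all $k\times k$ matrices. This is familiar from quantum state determination (see \cite{WF} for prime powers $k$), and we include a proof.

\begin{lem}\label{lem:path}
Let $u=z_0,z_1,\dots,z_{t+1}=v$ be a path directed away from the root. Let $\cH_i$ be the space of functions $\E[\phi(X_{z_i})\mid X_u,X_v]$, for $\phi\in\R^\kappa$, taken modulo constants. Each $\cH_i$ has dimension $k-1$, and generically any $k+1$ or fewer of these spaces are linearly independent. In particular, any $k+1$ of them generically span all functions of $(X_u,X_v)$ modulo constants.
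\end{lem}
\begin{proof}
Let $Q_i$ be the transition matrix from $u$ to $z_i$, so $Q_0=I$, and put $Q=Q_{t+1}$. To a function $h(x_u,x_v)$ associate the matrix $Q^{-1}\widetilde h$, where $\widetilde h_{xy}=h(y,x)Q_{xy}$. This is a linear isomorphism onto the $k\times k$ matrices, and it sends constants to scalar matrices. It sends $\E[\phi(X_{z_i})\mid X_u,X_v]$ to $Q_i^{-1}\operatorname{diag}(\phi)Q_i$. So $\cH_i$ corresponds to $Q_i^{-1}\mathfrak dQ_i$ modulo scalars, where $\mathfrak d$ is the space of diagonal matrices.

Independence of a given subfamily is the nonvanishing of some minor, a rational function of the edge matrices $Q_iQ_{i-1}^{-1}$. It is enough to find one complex point at which this holds. So it suffices to find invertible complex matrices $Z_0=I,Z_1,\dots,Z_k$, with unit column sums, such that the spaces $Z_j^{-1}\mathfrak dZ_j$ span all matrices. They are then independent modulo scalars, since $(k+1)(k-1)=k^2-1$. We can use distinct $Z_j$ as the $Q_i$ of the subfamily, with $Z_0$ for $Q_0$ if it occurs.

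Let $\Pi$ be the cyclic shift matrix. The span of its powers is conjugate to $\mathfrak d$ by the Fourier matrix. For $\Delta=\operatorname{diag}(\delta_i)$ and $0<\ell<k$, the matrix $\Delta\Pi^\ell\Delta^{-1}$ has entries $\delta_{i+\ell}/\delta_i$ in positions $(i+\ell,i)$, with indices modulo $k$, and zeros elsewhere. These $k$ Laurent monomials are distinct, and hence linearly independent. Therefore, for generic $\Delta_1,\dots,\Delta_k$ and each $\ell$, the matrices $\Delta_j\Pi^\ell\Delta_j^{-1}$ span all matrices supported on those positions. Together with $\mathfrak d$, this gives $k+1$ conjugates $Z_j^{-1}\mathfrak dZ_j$ that span.

Spanning is an open condition, so we may assume that no row vector $\mathbf 1^TZ_j^{-1}$ has a zero entry. Replacing $Z_j$ by $\operatorname{diag}(\mathbf 1^TZ_j^{-1})Z_j$ then gives unit column sums without changing the conjugate.
\end{proof}

We now prove the theorem. If $a\in A$ lies in the clade attached at a vertex $z$ on the edge $e=uv$ of $\T_B$, then
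\[
\E[\phi(X_a)\mid Y]=\E[\psi(X_z)\mid X_u,X_v],\qquad\text{where }\psi(X_z)=\E[\phi(X_a)\mid X_z].
\]
As $\phi$ ranges over $\R^\kappa$, so does $\psi$. Hence $\E[F^1_A\mid Y]$ lies in $\cE(\T_B)$. Modulo constants it equals $\sum_e\cW_e$, where $\cW_e=\cH_1+\dots+\cH_{t_e}$ for the path underlying $e$. Since $Y$ includes $X_B$, Lemma~\ref{lem:triple} gives
\[
R_{1,q}=1+\dim\sum_e\cW_e\qquad(q\ge3).
\]

Put $\cK_e=\cW_e\cap(\cL_u\oplus\cL_v)$, and note that $\cL_u=\cH_0$ and $\cL_v=\cH_{t_e+1}$. Projecting onto the last direct sum in \eqref{eq:edge}, we get
\[
\dim\sum_e\cW_e=\sum_e\dim(\cW_e/\cK_e)+\dim\sum_e\cK_e .
\]
By Lemma~\ref{lem:path}, there are generically three cases.
\begin{enumerate}
\item[(i)] If $t_e<k$, then $\dim\cW_e=t_e(k-1)$ and $\cK_e=0$.
\item[(ii)] If $t_e=k$, then $\cW_e$ is complementary to each of $\cL_u$ and $\cL_v$ among the functions of $(x_u,x_v)$ modulo constants. So $\cK_e$ is the graph of an isomorphism $\cL_u\to\cL_v$.
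\item[(iii)] If $t_e>k$, then $\cW_e$ contains all these functions, and $\cK_e=\cL_u\oplus\cL_v$.
\end{enumerate}
In every case $\dim(\cW_e/\cK_e)=(k-1)\min(t_e,k-1)$.

The space $\sum_e\cK_e$ is a direct sum over the components of the forest of edges with $t_e\ge k$. Consider a component with $\ell$ edges. Suppose first that all are of type (ii). In any linear relation among the $\cK_e$, the term on an edge at a leaf $v$ of the component has zero part in $\cL_v$, and so vanishes. Repeating this shows that the $\cK_e$ are independent, and they contribute $\ell(k-1)$. If instead some edge is of type (iii), the sum contains $\cL_v$ for one vertex $v$. Passing along edges, it contains $\cL_v$ for every vertex of the component, and contributes $(\ell+1)(k-1)$. Adding up gives the formula. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We build examples by \emph{joining} two or more binary trees, each with a split $A_i|B_i$ and a regular model. Subdivide one edge of the $i$th tree by a vertex $z_i$, and connect the $z_i$ as the leaves of a new binary tree. Use the split $\bigcup A_i|\bigcup B_i$. Let $z_i$ copy the state of a neighbour in its own piece. Suitable matrices with equal columns on the connecting edges then make the pieces independent, with their given distributions. This model is not regular, but it is a limit of regular models. Since rank is lower semicontinuous, any lower bound on its rank holds for some regular model.

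(a) Take a binary tree whose leaves form $r$ disjoint cherries, each with one leaf in $A$ and one in $B$ (a single edge if $r=1$). The sub-flattening has size $N_p(r)\times N_q(r)$, so the lower bound is an equality.

(b) Theorem~\ref{thm:main} gives the upper estimates. For $r=1$ the rank is $k=D_1+1$. For $r\ge2$, take a binary tree on a set $B$ of $r$ leaves, and attach $k+1$ leaves of $A$ along every edge. The parsimony score is $r$, and Theorem~\ref{thm:row} gives generically
\[
R_{1,q}=1+(k-1)\big(1+(2r-3)k\big)=D_r+1\qquad(q\ge3).
\]

For general $p$ and large $r$, join $\ell=\lfloor\sqrt r\rfloor$ such trees, with scores $r_i\ge\lfloor r/\ell\rfloor$ summing to $r$. The joined tree has $r$ disjoint paths from $A$ to $B$, and $|B|=r$, so its score is $r$. In the $i$th piece choose $D_{r_i}$ functions in $F^1_{A_i}$ and $D_{r_i}$ functions in $F^3_{B_i}$, all of mean zero, whose pairing matrix is the identity. On each side, form all products of $p$ of these functions taken from distinct pieces. By independence, the pairing matrix of these products is again the identity. Hence
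\[
R_{p,q}\ge\binom{\ell}{p}D_{\lfloor r/\ell\rfloor}^{\,p}
\sim\frac{(2k(k-1)r)^p}{p!}\sim\binom{D_r+p}{p}.
\]

(c) Assume that $p\le q$. If we join a tree to $j$ two-leaf trees, each split as one leaf against the other, the score increases by exactly $j$. Indeed each new piece supplies one more disjoint path, and a separator extends by the $j$ subdividing vertices of these pieces. Multiplying by arbitrary functions of the new leaves raises each order by $j$. In the independent model it multiplies the rank of the pairing by $k^j$. It is therefore enough to find $R_{1,2}=k^2$ with $r=2$, which covers $p<q$, and $R_{2,2}=k^3$ with $r=3$, which covers $p=q\ge2$.

The first is the tree in (b) with $|B|=2$, for which $R_{1,2}=R_{1,3}=k^2$. For the second, take a path
\[
b_0,\ u_1,\dots,u_{k+1},\ v_1,\dots,v_{k+1},\ a_0,
\]
rooted at $b_0$, with $a_0\in A$ and $b_0\in B$. Attach a leaf $a_i\in A$ to each $u_i$ and a leaf $b_i\in B$ to each $v_i$. The set $C=\{b_0,v_1,a_0\}$ is a separator. The paths from $a_1$ to $b_0$, from $a_{k+1}$ to $b_1$, and from $a_0$ to $b_{k+1}$ are disjoint, so $r=3$.

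Apply Lemma~\ref{lem:path} to the path from $b_0$ to $v_1$. Generically, the conditional expectations given $X_C$ of functions of the single leaves $a_1,\dots,a_{k+1}$ span all functions of $(X_{b_0},X_{v_1})$. Multiplying by functions of $X_{a_0}$ shows that $\E[F^2_A\mid X_C]$ contains all functions of $X_C$. The same argument, for the vertices $v_1,\dots,v_{k+1}$ on the path from $v_1$ to $a_0$, shows that $\E[F^2_B\mid X_C]$ does too. Since $X_C$ has full support, \eqref{eq:sep} gives $R_{2,2}=k^3$.

Finally, for $r=s+1$ the lower bound is $k^r-(k-1)^r<k^r$. Together with (a) and Theorem~\ref{thm:one}, this proves the last assertion. \qed

\end{document}
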